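# Exponential decay of correlations in the unfrustrated square-lattice Ising model with bounded random bonds in a nonzero uniform or partially correlated random field

Claude

*Autonomous unpublished manuscript*

## Abstract

Random-field behavior is usually observed in disordered antiferromagnets, where the effective fields are produced by the bonds and are not independent of them. We study the nearest-neighbor Ising ferromagnet and antiferromagnet on the square lattice, with bounded i.i.d. exchange strengths of one sign and optional site dilution. Two situations are treated. In the first, the field at each site is drawn from a tight family of distributions indexed by the four adjacent bonds, and at non-isolated sites it is not determined by them. In the second, the field is uniform and nonzero and the bonds are not constant. In both, at every positive temperature, the disorder-averaged influence of the boundary decays exponentially, so the Gibbs state is almost surely unique. This proves the destruction of two-dimensional Néel order predicted by the Fishman–Aharony correspondence. At positive temperature it also extends the theorem of Ding–Xia and Aizenman–Harel–Peled from Gaussian fields to all nondegenerate i.i.d. fields, including bimodal and trimodal ones.

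## 1. Introduction

Quenched disorder can remove a phase transition altogether. Imry and Ma [1] predicted that this happens in the two-dimensional random field Ising model (RFIM), however weak the field. In three or more dimensions order survives weak disorder [2–4]. Aizenman and Wehr [5] proved that the two-dimensional Gibbs state is unique, and rates of decay were obtained by Chatterjee [6] and by Aizenman and Peled [7]. Exponential decay was finally established by Ding and Xia [8] and by Aizenman, Harel and Peled [9]. The last two works treat a constant exchange interaction and independent Gaussian fields, and rely on shifting all the fields by a small amount. Such a shift is unavailable for the bimodal distribution, whose mean-field phase diagram differs from the Gaussian one [10].

The standard laboratory systems contain no applied random field at all. Fishman and Aharony [11] argued that an antiferromagnet (AFM) with random exchange interactions in a *uniform* field behaves as a ferromagnet (FM) in a random field. Cardy [12] developed the correspondence for site dilution. It predicts that in two dimensions any nonzero field destroys Néel order, as was observed in $\mathrm{Rb_2Co_{0.85}Mg_{0.15}F_4}$ [13].

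The Aizenman–Wehr theorem does not give this prediction directly. It controls the density conjugate to the disorder, here the bond energy, and that density is the same in both Néel states. The closest rigorous result known to us is the recent adaptation of their argument to the hard-core model with random activities [14].

In such materials the bonds and the effective fields have a common origin. Hadjiagapiou [15] accordingly studied the infinite-range model with bonds and fields drawn from a joint distribution with correlation $\rho$, and pointed to short-range models as the next step. We take up the unfrustrated two-dimensional case.

Consider three independent i.i.d. families on $\mathbb Z^2$: exchange strengths $K_{xy}\in[0,\bar K]$ on the edges, occupation numbers $\epsilon_x\in\{0,1\}$ with mean $p\in(0,1]$, and auxiliary variables $\xi_x$. The Hamiltonian is

$$
\mathcal H=-\varsigma\sum_{\langle x,y\rangle}J_{xy}S_xS_y-\sum_xh_xS_x,\qquad S_x=\pm1, \tag{1}
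$$

with $\varsigma=1$ for the FM, $\varsigma=-1$ for the AFM, and

$$
J_{xy}=\epsilon_x\epsilon_yK_{xy},\qquad h_x=\varphi(\mathbf J_x,\xi_x). \tag{2}
$$

Here $\mathbf J_x$ lists the four bonds at $x$. The function $\varphi$ is measurable and symmetric in these bonds, and $|\varphi(\mathbf J,\xi)|\le\bar\varphi(\xi)$ for some finite measurable $\bar\varphi$. We assume one of the following.

**(A)** With positive probability, $\mathbf J_x\neq0$ and the conditional law of $h_x$ given $\mathbf J_x$ is not a point mass.

**(B)** $h_x\equiv H_0\ne0$, and $J_{xy}$ is not almost surely constant.

Case (A) contains the RFIM with any nondegenerate field distribution. It also contains
$$h_x=H_0+\Delta\big(\rho\hat J_x+\sqrt{1-\rho^2}\,\xi_x\big),\qquad \Delta>0,\ |\rho|<1,$$
where $\hat J_x$ is the standardized sum of the four random bonds and $\xi_x$ is standard Gaussian. Case (B) contains the random-bond, bond-diluted and site-diluted AFM in a uniform field.

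We write $\mathbb P,\mathbb E$ for the disorder, $\langle\cdot\rangle$ for thermal averages and $o$ for the origin. With $\|\cdot\|$ the maximum norm, let $\Lambda_r(x)=\{y:\|y-x\|\le r\}$ and $\Lambda_r=\Lambda_r(o)$. The influence of the boundary conditions $\eta,\eta'$ is measured by

$$
m(N)=\tfrac12\,\mathbb E\max_{\eta,\eta'}\big|\langle S_o\rangle^{\eta}_{\Lambda_N}-\langle S_o\rangle^{\eta'}_{\Lambda_N}\big|. \tag{3}
$$

**Theorem.** *Consider the model (1)–(2), with either sign $\varsigma$, under (A) or (B). For every temperature $T>0$ there are $c,C>0$ such that $m(N)\le Ce^{-cN}$ for all $N$.*

**Corollary.** *Under the same assumptions the Gibbs state is almost surely unique, its staggered magnetization vanishes, and*
$$\mathbb E\,|\langle S_xS_y\rangle-\langle S_x\rangle\langle S_y\rangle|\le Ce^{-c\|x-y\|}.$$
*If $h_x$ has finite moments of all orders, the free energy per site is a $C^\infty$ function of the temperature and of an added uniform field, near the given parameters.*

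Our overall scheme is that of [7–9]: a surface tension is bounded below by the fluctuations of the disorder, and above by the tortuosity of disagreement paths. Two steps are new.

1. We construct a local change in the *law* of the disorder that acts as a field conjugate to the order parameter, even if the bonds take only two positive values.
2. We obtain tortuosity from crossing estimates at an arbitrarily sparse sequence of scales. These estimates follow from a branching argument, and no shift of the fields is needed.

Section 2 introduces a two-replica representation of free energy differences. The effective random field is constructed in Section 3. The Theorem and the Corollary are proved in Section 4, and their scope is discussed in Section 5.

## 2. The free energy and two-replica approach

Put $\sigma_x=S_x$ for the FM and $\sigma_x=(-1)^{x_1+x_2}S_x$ for the AFM. Absorb $1/T$ into the bonds and fields, and the signs into the fields. The Boltzmann weight becomes $\exp(\sum J_{xy}\sigma_x\sigma_y+\sum h_x\sigma_x)$ with $0\le J_{xy}\le\bar K$. Unless stated otherwise, the positive constants $c,C$ depend only on the model and on $T$.

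For finite $\Lambda$, let $\mu^\pm_\Lambda$ and $Z^\pm_\Lambda$ be the Gibbs measures and partition functions with $\pm$ boundary conditions. Set

$$
\theta^\Lambda_x=\tfrac12\big(\mu^+_\Lambda(\sigma_x)-\mu^-_\Lambda(\sigma_x)\big),\qquad X_\Lambda=\ln (Z^+_\Lambda/Z^-_\Lambda).
$$

We use the standard consequences of the FKG inequality [16]. Gibbs measures increase stochastically with the boundary condition. Hence $\theta_x^\Lambda\ge0$ decreases with $\Lambda$, the measures $\mu_\Lambda^\pm$ converge as $\Lambda\uparrow\mathbb Z^2$, and $m(N)=\mathbb E\theta_o^{\Lambda_N}$. If $\mu\ge\mu'$ are stochastically ordered laws of the spins in a set $V$, a monotone coupling gives

$$
\|\mu-\mu'\|_{\rm TV}\le\tfrac12\sum_{y\in V}\big(\mu(\sigma_y)-\mu'(\sigma_y)\big). \tag{4}
$$

Take independent replicas $\sigma\sim\mu^+_\Lambda$ and $\sigma'\sim\mu^-_\Lambda$ with the same disorder, and put $\phi=(\sigma-\sigma')/2$. For each edge $xy$ meeting $\Lambda$, toss an independent coin with success probability $1-e^{-4J_{xy}}$. The edge is *live* if the toss succeeds and $\phi_x=\phi_y=1$. We denote the resulting law by $\mathbf P_\Lambda$, its expectation by $\mathbf E_\Lambda$, and connection by live edges by $\leftrightarrow$.

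Two facts about the disorder will be used throughout.

* Quantities computed in boxes $\Lambda_r(x_i)$ are independent if the centers are at least $2r+3$ apart.
* Disorder averages involving $\theta$ or live edges are invariant under lattice translations and quarter turns. For the AFM an odd translation reverses all the fields, but this is undone by $(\sigma,\sigma')\mapsto(-\sigma',-\sigma)$, which preserves $\phi$.

For $\Lambda\supset\Lambda_w(x)$, let $\mathcal L^\Lambda(x,w)$ be the event that $\Lambda_w(x)\setminus\Lambda_{w/10}(x)$ contains a live circuit which surrounds $\Lambda_{w/10}(x)$ and is connected to $\Lambda^c$.

For $\Lambda\supset\Lambda_{N+1}$, let $Z^{\eta,\eta'}$ be the partition function of $\Lambda\setminus\Lambda_N$ with spins $\eta$ outside $\Lambda$ and $\eta'$ on $\Lambda_N$. The surface tension is

$$
\mathcal T(\Lambda,N)=\ln\frac{Z^{+,+}Z^{-,-}}{Z^{+,-}Z^{-,+}}\le CN. \tag{5}
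$$

The bound holds because $O(N)$ bonds leave $\Lambda_N$.

The next lemma is essentially contained in [9]; a related two-replica representation appears in [17]. We include the proof.

**Lemma 1.** *Fix the disorder.*

(a) $\theta^\Lambda_x=\mathbf P_\Lambda(x\leftrightarrow\Lambda^c)$.

(b) $e^{-\mathcal T(\Lambda,N)}=\mathbf P_{\Lambda\setminus\Lambda_N}(\Lambda_N\not\leftrightarrow\Lambda^c)$.

(c) *Let $B_i\subset\Lambda$ be disjoint and mutually non-adjacent, and let $\mathcal E_i$ be an increasing event of the live edges meeting $B_i$. Then $\mathbf P_\Lambda(\bigcap_i\mathcal E_i)\le\prod_i\mathbf P_{B_i}(\mathcal E_i)$.*

(d) $\theta_y^\Lambda\ge\mathbf P_\Lambda(\mathcal L^\Lambda(x,w))\,\theta_y^{\Lambda_w(x)}$ *for $y\in\Lambda_{w/10}(x)$.*

*Proof.* Put $\psi=(\sigma+\sigma')/2$. Then $\sigma_x\sigma_y+\sigma'_x\sigma'_y=2\psi_x\psi_y+2\phi_x\phi_y$, and the fields couple only to $\psi$. Given $\psi$, the variable $\phi$ is therefore a zero-field Ising model on $\{\psi=0\}$ with couplings $2J$ and plus boundary condition. In its Edwards–Sokal representation [18], the clusters attached to the boundary are the live clusters attached to the boundary. All other clusters have fair signs. This gives (a).

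Exchanging the boundary values of the two replicas on $\Lambda_N$ preserves $\psi$ and reverses $\phi$ there. In the random-cluster expansion this retains exactly the terms with no connection between $\Lambda_N$ and $\Lambda^c$. This gives (b).

For (c), condition on the spins outside $\bigcup B_i$. The events become independent. Each is increasing in $\sigma$ and decreasing in $\sigma'$, so its probability is largest for the boundary values $(+,-)$.

For (d), note that on $\mathcal L^\Lambda(x,w)$ the outermost live circuit $\Gamma$ of the annulus is connected to $\Lambda^c$. Its position and this connection are determined by the variables on and outside $\Gamma$. Given these, the interior has law $\mathbf P_{\mathrm{int}\,\Gamma}$. Thus $y\leftrightarrow\Gamma$ with conditional probability $\theta_y^{\mathrm{int}\,\Gamma}\ge\theta_y^{\Lambda_w(x)}$, and (a) applies. ∎

As in [7], sufficiently fast decay at a single scale implies exponential decay.

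**Lemma 2.** *For integers $r\ge3$ and $N\geq 3r$, $\;m(N)\le(24\,r\,m(r))^{\lfloor N/3r\rfloor}$.*

*Proof.* Let $n=\lfloor N/3r\rfloor$ and take a live path from $x_0=o$ to $\Lambda_N^c$. Let $x_{i+1}$ be its last point at distance $3r$ from $x_i$. The points $x_0,\dots,x_{n-1}$ are at least $3r$ apart, their boxes $\Lambda_r(x_i)$ lie in $\Lambda_N$, and $x_i\leftrightarrow\Lambda_r(x_i)^c$. There are at most $(24r)^n$ such sequences. By Lemma 1(a,c) and independence, each has averaged probability at most $m(r)^n$. ∎

Now let $A_N=\Lambda_{4N}\setminus\Lambda_N$, $M_N=\Lambda_{3N}\setminus\Lambda_{2N}$ and $\mathcal T_N=\mathcal T(\Lambda_{4N},N)$. Let $\mathcal S_\ell$ be the event that a live path in $M_N$ with fewer than $\ell$ sites joins $\{\|x\|=3N\}$ to $\{\|x\|=2N+1\}$. The following exploration argument is adapted from [9].

**Lemma 3.** *For every integer $\ell\ge1$,*

$$
\mathbb E\mathcal T_N\le \frac{CN^2}{\ell}\,m(N)+CN\,\mathbb E\mathbf P_{A_N}(\mathcal S_\ell). \tag{6}
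$$

*In particular, since $\mathcal S_N$ is empty, $\mathbb E\mathcal T_N\le CN\,m(N)$.*

*Proof.* Fix the disorder, drop the subscript $A_N$, and put $s=\mathbf P(\mathcal S_\ell)$. If $s>1/2$, then (5) gives $\mathcal T_N\le 2CNs$. Suppose $s\le1/2$.

Let $d(x)$ be the least number of sites of $\Lambda_{3N}$ on a live path from $\Lambda_{4N}^c$ to $x$, and let $U_i=\{d\le i\}$. Let $\mathcal F_i$ be generated by the spins, by $U_i$ and by the values of $d$ on $U_i$. Call an edge *free* if it joins a site with $d=i$ to $\Lambda_{3N}\setminus U_i$.

Every live edge leaving $U_i$ is free. Changing the states of the free edges affects neither $U_i$ nor $d$ on $U_i$. Given $\mathcal F_i$, these edges are therefore independently live, with probabilities $p_e\le1-e^{-4\bar K}$. If $n_i$ is the number of live ones, then

$$
\mathbf P(n_i=0\mid\mathcal F_i)=\prod_e(1-p_e)\ge\exp\big(-C\,\mathbf E[n_i\mid\mathcal F_i]\big).
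$$

For $0\le i<\ell$, the event $G_i=\{U_i\cap\Lambda_{2N+1}=\emptyset\}$ belongs to $\mathcal F_i$ and has probability at least $1-s$. On $G_i\cap\{n_i=0\}$ the annulus is not crossed. Lemma 1(b) and Jensen's inequality, applied conditionally on $G_i$, give

$$
\mathcal T_N\le2s+2C\,\mathbf E[n_i1_{G_i}].
$$

On $G_i$ every live free edge ends at a site of $M_N$ with $d=i+1$. Hence
$$\sum_{i<\ell}n_i1_{G_i}\le4\,\#\{x\in M_N:x\leftrightarrow A_N^c\}.$$
For $x\in M_N$ we have $\Lambda_N(x)\subset A_N$, so $\mathbb E\theta_x^{A_N}\le m(N)$. Averaging over $i<\ell$ and over the disorder gives (6). ∎

## 3. The random-bond Ising model in the presence of a field – Effective random field

Fix $k\ge2$, and let $V$ consist of $\Lambda_k$ and its nearest neighbors. The *block variables* are the $\epsilon_y$ with $y\in\Lambda_k$, the $K_e$ with $e$ meeting $\Lambda_k$, and the $\xi_y$ with $y\in V$. They affect only terms of the Hamiltonian whose spins all lie in $V$.

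Let $\mathbb E_{\rm bl}$ denote integration over the block variables. Let $\bar\theta_o^\Lambda$ be the supremum of $\theta_o^\Lambda$ over their values, the remaining disorder being fixed.

**Proposition 4.** *Under (A) or (B) there exist $k$, $c>0$ and a function $f$ of the block variables, with $|f|\le1$ and $\mathbb Ef=0$, such that for every finite $\Lambda\supset V$ and every value of the remaining disorder*

$$
\mathbb E_{\rm bl}[fX_\Lambda]\ge c\,\bar\theta_o^\Lambda. \tag{7}
$$

Since $\partial X_\Lambda/\partial h_o=2\theta_o^\Lambda$, this says that tilting the disorder by $1+tf$ acts on the free energy difference like a field of order $t$. It suffices to find a bounded $f$ and rescale it. We prepare two tools.

### Regular blocks

Given $j_0,\bar h>0$, call a value of the block variables *regular* if it has the following two properties.

* $\bar\varphi(\xi_y)\le\bar h$ for all $y\in V$.
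* Whatever the remaining disorder, each site of $V$ either has four vanishing bonds or is joined to $o$ inside $V$ by bonds of strength at least $j_0$.

**Lemma 5.** *At a regular value, $\theta_o^\Lambda\ge c\,\bar\theta_o^\Lambda$, where $c>0$ depends only on $k,j_0,\bar h$ and $\bar K$.*

*Proof.* We have $\mu_\Lambda^\pm(\sigma_x)=\mu_\Lambda^\pm(\tanh(h_x+\sum_yJ_{xy}\sigma_y))$. For neighbors $x,y\in V$, a monotone coupling therefore gives
$$\theta_x^\Lambda\ge\cosh^{-2}(\bar h+4\bar K)\,J_{xy}\,\theta_y^\Lambda.$$
Isolated sites have $\theta^\Lambda_y=0$. So $\sum_{y\in V}\theta_y^\Lambda\le C\theta_o^\Lambda$, and by (4) the marginals of $\mu_\Lambda^\pm$ on $V$ are within $C\theta_o^\Lambda$ in total variation.

Passing to any other value of the block variables reweights both measures by the same positive function $F$ of the spins in $V$. Normalize it by $\max F=1$. At the regular value every configuration of $V$ has probability bounded below, so $\mu_\Lambda^\pm(F)\ge c$. The two reweighted magnetizations $\mu_\Lambda^\pm(F\sigma_o)/\mu_\Lambda^\pm(F)$ thus differ by at most $C\theta_o^\Lambda$. ∎

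### Tilting the disorder

Let $f$ be any function of the block variables with $|f|\le1$ and $\mathbb Ef=0$. Let $x_1,\dots,x_\nu$ be the points of $(2k+4)\mathbb Z^2$ with $V+x_j\subset\Lambda_N$. For large $N$ we have $c_kN^2\le\nu\le N^2$. The translated blocks have disjoint sets of variables.

Let $f_j$ be the translates of $f$, and let $L_j^\Lambda$ be the integral of $f_jX_\Lambda$ over block $j$. For $0\le t\le a/N\le 1$ define

$$
d\mathbb P_t=\prod_j(1+tf_j)\,d\mathbb P,\qquad\text{so that}\qquad\mathbb E\Big(\frac{d\mathbb P_t}{d\mathbb P}\Big)^2\le e^{a^2}. \tag{8}
$$

The ratio $Z^{+,\eta}/Z^{-,\eta}$ increases with $\eta$. Indeed, its logarithmic derivative in a boundary spin is a nonnegative combination of differences of ordered magnetizations. Summing over the spins in $\Lambda_N$ gives

$$
\ln\frac{Z^{+,-}}{Z^{-,-}}\le X_\Lambda\le\ln\frac{Z^{+,+}}{Z^{-,+}}. \tag{9}
$$

This interval has length $\mathcal T(\Lambda,N)$, and its endpoints do not depend on the blocks. Also $\frac{d}{dt}\mathbb E_tX_\Lambda=\sum_j\mathbb E_tL_j^\Lambda$. Therefore

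$$
\int_0^{a/N}\sum_j\mathbb E_tL_j^\Lambda\,dt\le\mathbb E\mathcal T(\Lambda,N). \tag{10}
$$

Subtracting the left endpoint of (9) from $X_\Lambda$ and using independence, we also obtain

$$
\sum_j\mathbb EL_j^\Lambda\le\mathbb E\Big|\sum_jf_j\Big|\;\mathbb E\mathcal T(\Lambda,N)\le N\,\mathbb E\mathcal T(\Lambda,N). \tag{11}
$$

### Proof of Proposition 4

Adding a field $u$ at the origin changes $X_\Lambda$ by

$$
\ln\frac{1+\mu_\Lambda^+(\sigma_o)\tanh u}{1+\mu_\Lambda^-(\sigma_o)\tanh u}. \tag{12}
$$

This has the sign of $u$, and its modulus is at least $\theta_o^\Lambda|\tanh u|$.

**Case (A).** Take $k=2$. By countable additivity there are $j_0,\bar h,q_0>0$ and $u_-<u_+$ such that the following holds with positive probability. Some bond at $o$ is at least $j_0$, and the events

$$
G_-=\{\bar\varphi(\xi_o)\le\bar h,\ h_o\le u_-\},\qquad G_+=\{\bar\varphi(\xi_o)\le\bar h,\ h_o\ge u_+\}
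$$

have conditional probabilities $q_\pm\ge q_0$ given $\mathbf J_o$.

This condition involves only the four strengths and five occupation numbers that determine $\mathbf J_o$. Let $G$ be the event that it holds and that, in addition, all other block sites are occupied, all other block strengths are at least $j_0$, and $\bar\varphi(\xi_y)\le\bar h$ on $V\setminus\{o\}$. Then $\mathbb P(G)>0$, and the block is regular on $G\cap G_\pm$.

Take $f=1_G(1_{G_+}/q_+-1_{G_-}/q_-)$. Passing from $G_-$ to $G_+$ raises $h_o$ by at least $u_+-u_-$ and changes nothing else. So (12) and Lemma 5 give (7).

**Case (B) with $\mathbb P(J_{xy}=0)>0$.** Take $k=3$ and $y=(1,0)$, and choose $j_0>0$ with $\mathbb P(K_e\ge j_0)>0$. We make $y$ a dangling spin that can be attached to $o$ by a switch.

* If $p<1$, vacate the three other neighbors of $y$. The switch is on when $\epsilon_y=1$ and off when $\epsilon_y=0$.
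* If $p=1$, set the three other strengths at $y$ to zero. The switch is on when $K_{oy}\ge j_0$ and off when $K_{oy}=0$.

Let $G$ be the event that these requirements hold, all other block sites are occupied, and all other block strengths are at least $j_0$. On $G$, with the switch off, the block is regular.

Turning the switch on and summing over $\sigma_y$ adds a field $u$ at $o$, where $\tanh u=\tanh J_{oy}\tanh h_y$. The accompanying constant factor cancels in $X_\Lambda$. Since $H_0\neq0$, this field has a fixed sign and is bounded away from zero. By (12) and Lemma 5, (7) holds for
$$f=\pm1_G\big(1_{\rm on}/\mathbb P(\mathrm{on})-1_{\rm off}/\mathbb P(\mathrm{off})\big),$$
with the sign of $u$.

**Case (B) with $J_{xy}>0$ almost surely.** Here $p=1$ and the disorder consists of the i.i.d. bonds.

Let $\tau\in\{\pm1\}^4$ denote the spins adjacent to $o$. Let $\pi_\Lambda^\pm$ be their law under $\pm$ boundary conditions after the four bonds $\mathbf J=\mathbf J_o$ have been deleted, and let $\pi^\pm$ be the limits as $\Lambda\uparrow\mathbb Z^2$. With $g_{\mathbf J}(\tau)=\cosh(h_o+\mathbf J\cdot\tau)$, summation over $\sigma_o$ gives

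$$
X_\Lambda=\ln\frac{\pi_\Lambda^+(g_{\mathbf J})}{\pi_\Lambda^-(g_{\mathbf J})}+\text{a term independent of }\mathbf J. \tag{13}
$$

*Step 1: a basis.* Allow each of the four bonds two distinct values. The sixteen functions $e^{\mathbf J\cdot\tau}$ form a basis of the functions of $\tau$, since they are tensor products of one-spin bases. If $\Theta$ is the operator induced by $\tau\mapsto-\tau$, then

$$
g_{\mathbf J}=\tfrac12\big(e^{h_o}+e^{-h_o}\Theta\big)e^{\mathbf J\cdot\tau}.
$$

The operator on the right has eigenvalues $\cosh h_o$ and $\sinh h_o$. As $H_0\ne0$, it is invertible. Hence *the sixteen functions $g_{\mathbf J}$ also form a basis.*

*Step 2: $\pi^+=\pi^-$ almost surely.* We use a form of the Aizenman–Wehr argument [5]. Take any $k$ and any centered block function $f$ with $|f|\le1$.

A change of the bonds in one block alters $X_\Lambda$ by $\ln(\mu_\Lambda^+(F)/\mu_\Lambda^-(F))$, where $F$ is a local function with bounded logarithm. Since $f$ is centered, $L_j^\Lambda$ converges boundedly as $\Lambda\uparrow\mathbb Z^2$. The limits $L_j$ are translates of a single bounded function $L$, and $\mathbb EL=\lim_\Lambda\mathbb E[fX_\Lambda]$.

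By the ergodic theorem, $\nu^{-1}\sum_jL_j\to\mathbb EL$ in $L^2(\mathbb P)$ as $N\to\infty$. By (8) and Cauchy–Schwarz, it also converges in $L^1(\mathbb P_t)$, uniformly in $t\le a/N$. Thus (5) and (10) give

$$
\frac{a\nu}{N}\big(\mathbb EL-o(1)\big)\le CN.
$$

As $a$ is arbitrary, $\mathbb EL\le0$. The same holds for $-f$, so $\lim_\Lambda\mathbb E[fX_\Lambda]=0$.

Apply this to products of a centered bounded function of $\mathbf J$ and a bounded local function of the other bonds. By (13), $\ln(\pi^+(g_{\mathbf J})/\pi^-(g_{\mathbf J}))$ is orthogonal to all such products. So, almost surely, it does not depend on $\mathbf J$, and by continuity it is constant on the support of the law of $\mathbf J$. Step 1 then shows that $\pi^+$ is a multiple of $\pi^-$. Both are probability measures, so they coincide.

*Step 3: linearization.* Choose disjoint compact intervals $I_1,I_2\subset(0,\infty)$, each of positive probability under the bond law. Put $\Sigma=\sum_{i=1}^4\tau_i$, and let $\varepsilon>0$ be small, to be fixed below.

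By Step 2 we may choose $k$ large, and then $0<j_0\le\min I_1$ small, so that the following event $G$ has positive probability: all block bonds other than $\mathbf J$ are at least $j_0$, and
$$(\pi^+_{\Lambda_k}-\pi^-_{\Lambda_k})(\Sigma)\le\varepsilon.$$
Both $G$ and $\pi^0:=\pi^+_{\Lambda_k}$ depend only on the block bonds other than $\mathbf J$. On $G$, monotonicity and (4) give $\|\pi_\Lambda^\pm-\pi^0\|_{\rm TV}\le\varepsilon$ for all $\Lambda\supset V$, whatever the remaining disorder.

For each of the four bonds choose one value in $I_1$ and one in $I_2$. Using Step 1, expand

$$
\Sigma-\pi^0(\Sigma)=\sum_{\mathbf J}c_{\mathbf J}\,g_{\mathbf J},\qquad\text{and set}\qquad b_{\mathbf J}=c_{\mathbf J}\,\pi^0(g_{\mathbf J}).
$$

Then $\sum_{\mathbf J}b_{\mathbf J}=0$. By compactness the coefficients are bounded in terms of $I_1,I_2,h_o$ alone, and $1\le g_{\mathbf J}\le C$. On $G$, (13) and the mean value theorem give

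$$
\begin{aligned}
\sum_{\mathbf J}b_{\mathbf J}X_\Lambda(\mathbf J)&=\sum_{\mathbf J}c_{\mathbf J}\,(\pi_\Lambda^+-\pi_\Lambda^-)(g_{\mathbf J})\,(1+O(\varepsilon))\\
&\ge(\pi_\Lambda^+-\pi_\Lambda^-)(\Sigma)-C\varepsilon\|\pi_\Lambda^+-\pi_\Lambda^-\|_{\rm TV}\\
&\ge(2-C\varepsilon)\,\|\pi_\Lambda^+-\pi_\Lambda^-\|_{\rm TV}.
\end{aligned} \tag{14}
$$

The last step is (4). This $C$ does not depend on $k$, so we may fix $\varepsilon\le 1/C$ at the outset.

For $\mathbf J\in I_1^4$ the block is regular on $G$. Moreover
$$\mu_\Lambda^\pm(\sigma_o)=\frac{\pi_\Lambda^\pm(\sinh(h_o+\mathbf J\cdot\tau))}{\pi_\Lambda^\pm(g_{\mathbf J})},$$
so $\theta_o^\Lambda\le C\|\pi_\Lambda^+-\pi_\Lambda^-\|_{\rm TV}$. By Lemma 5, (14) is at least $c\bar\theta_o^\Lambda$.

Finally, sample the eight chosen values independently from the bond law conditioned on the respective intervals, and average the signed measure $\sum_{\mathbf J}b_{\mathbf J}\delta_{\mathbf J}$. The result has total mass zero and a bounded density with respect to the law of $\mathbf J$. This density, multiplied by $1_G$, is the required $f$. ∎

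## 4. Decay of correlations. Phase diagram

Fix $k$ and $f$ from Proposition 4, and put $D=\sum_{j\le\nu}\theta_{x_j}^{\Lambda_{4N}}$. Since $\Lambda_{4N}\subset\Lambda_{5N}(x_j)$, we have $\mathbb ED\ge\nu\,m(5N)$. For large $N$, (7), (10) and (11) give

$$
\int_0^{a/N}\mathbb E_tD\,dt\le C\,\mathbb E\mathcal T_N,\qquad N\,m(5N)\le C\,\mathbb E\mathcal T_N. \tag{15}
$$

### A power law

The first step is the variance argument of Aizenman and Peled [7], with the tilt (8) in place of a shift of the field.

**Lemma 6.** *There is $\alpha>0$ such that $m(N)\le CN^{-\alpha}$.*

*Proof.* Let $0<\alpha\le1/2$ and suppose that $N^\alpha m(N)$ is unbounded. Taking its record values, we find arbitrarily large integers $R$ with

$$
m(R)\ge R^{-\alpha},\qquad m(r)\le(R/r)^\alpha m(R)\quad(r=1,\dots,R).
$$

Put $N=\lfloor R/5\rfloor$, so that $\mathbb ED\ge\nu m(R)$. For $i\ne j$, replace $\Lambda_{4N}$ by the boxes of radius $\lfloor\|x_i-x_j\|/4\rfloor$ around $x_i$ and $x_j$. Monotonicity and independence give

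$$
\mathbb E\big[\theta_{x_i}^{\Lambda_{4N}}\theta_{x_j}^{\Lambda_{4N}}\big]\le m(R)^2\Big(\frac{8R}{\|x_i-x_j\|}\Big)^{2\alpha}.
$$

The average of $8R/\|x_i-x_j\|$ over these pairs is at most a constant $C_0\ge2$ independent of $\alpha$. The diagonal terms contribute at most $\nu=o(\nu^2m(R)^2)$. By Jensen's inequality,

$$
\operatorname{Var}D\le\big(C_0^{2\alpha}-1+o(1)\big)\,\nu^2m(R)^2.
$$

Chebyshev's inequality now gives $\mathbb P(D<\nu m(R)/2)\le5(C_0^{2\alpha}-1)$ for large $R$.

Given $a$, choose $\alpha$ so small that this bound is at most $e^{-a^2}/4$. By (8), the same event has $\mathbb P_t$-probability at most $1/2$. Hence $\mathbb E_tD\ge\nu m(R)/4$ for all $t\le a/N$. Then (15) and Lemma 3 imply

$$
c\,aN\,m(R)\le\mathbb E\mathcal T_N\le CN\,m(N)\le C'N\,m(R),
$$

with constants independent of $a$ and $\alpha$. For large $a$ this is a contradiction. ∎

### Circuits fail at infinitely many scales

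For an even integer $n\ge10$ put $\lambda(w)=\mathbb E\mathbf P_{\Lambda_{nw}}(\mathcal L^{\Lambda_{nw}}(o,w))$.

**Lemma 7.** *If $n$ is large enough, then $\liminf_{w\to\infty}\lambda(w)<1$.*

*Proof.* Suppose that $\lambda(w)\to1$. Take a large integer $w_0$, and set

$$
w_j=(n/2)^jw_0,\qquad Y_j=\sum_{y\in\Lambda_{w_j/10}}\theta_y^{\Lambda_{w_j}}.
$$

The set $3w_j\mathbb Z^2\cap\Lambda_{w_{j+1}/20}$ has $b=(2\lfloor n/120\rfloor+1)^2$ points $x$. The corresponding translates $Y_j(x)$ are independent copies of $Y_j$. By Lemma 1(d),

$$
Y_{j+1}\ge\sum_xp_xY_j(x),\qquad p_x=\mathbf P_{\Lambda_{w_{j+1}}}\big(\mathcal L^{\Lambda_{w_{j+1}}}(x,w_j)\big).
$$

Since $\Lambda_{w_{j+1}}\subset\Lambda_{nw_j}(x)$, Lemma 1(c) gives $\mathbb Ep_x\ge\lambda(w_j)$. If $w_0$ is large, then for each $j$ all the $p_x$ exceed $1/2$ with probability at least $7/8$.

Assume $\mathbb P(Y_j\ge y_j)\ge3/4$ and $b\ge24$. By Chebyshev's inequality, with probability at least $7/8$, at least half of the $Y_j(x)$ are $y_j$ or more. Hence $\mathbb P(Y_{j+1}\ge by_j/4)\ge3/4$.

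To start this induction, note that with probability at least $\lambda(w_0/10)$ a path of positive bonds joins $\Lambda_{w_0/10}$ to $\Lambda_{w_0}^c$. On that event $Y_0>0$, by Lemma 1(a). So some $y_0>0$ works when $w_0$ is large.

It follows that $\mathbb EY_j\ge\frac34y_0(b/4)^j$. On the other hand, Lemma 6 gives $\mathbb EY_j\le Cw_j^{2-\alpha}$. These bounds are incompatible once $b/4>(n/2)^{2-\alpha}$, which holds for large $n$. ∎

Fix such an $n$. There are $\delta>0$ and arbitrarily large $w$ with $\lambda(w)\le1-4\delta$. We call these scales *obstructed*.

For a site $z$ and a unit vector $u$, consider the rectangle

$$
z+\{t_1u+t_2u^\perp:\ |t_1|\le w/2,\ |t_2|\le w/20\}.
$$

Let $\mathcal R_w(z,u)$ be the event that a live path, viewed as a curve, crosses it lengthwise and is connected to $\Lambda_{2nw}(z)^c$. At every large obstructed scale,

$$
\mathbb E\mathbf P_{\Lambda_{2nw}(z)}\big(\mathcal R_w(z,u)\big)\le1-\delta\qquad\text{for all }z,u. \tag{16}
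$$

To see this, use translation invariance to take $z$ nearest to $(w/4)u^\perp$. The rectangle and its three images under quarter turns about $o$ form a frame inside $\Lambda_w$ that surrounds $\Lambda_{w/10}$. Lengthwise crossings of all four, each connected to $\Lambda_{nw}^c$, produce $\mathcal L^{\Lambda_{nw}}(o,w)$. If (16) failed, Lemma 1(c) and a union bound would give $\lambda(w)>1-4\delta$.

### Live crossings are long

Aizenman and Burchard [19] showed that a scarcity of straight runs forces tortuosity, and this was used in [8,9]. Here (16) is known only along a possibly very sparse sequence of scales. We therefore use an orthogonality argument, in the spirit of Jones [20]: a short crossing must be nearly straight at one of any sufficiently many well-separated scales.

**Lemma 8.** *For each integer $a\ge1$ there is $c_a>0$ such that $\mathbb E\mathbf P_{A_N}(\mathcal S_{aN})\le e^{-c_aN}$ for all large $N$.*

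*Proof.* Choose $Q\ge20$, and then an integer $q$, such that

$$
\frac2Q\ln\big(2(4000aQ)^2\big)\le\frac\delta{40n},\qquad800\,a^2Q\sqrt{2/q}\le\frac15. \tag{17}
$$

Choose large obstructed scales $w_1<\dots<w_q$ and powers of two

$$
s_j\in(w_j/400,\,w_j/200],\qquad\bar s_j\in[aQw_j,\,2aQw_j),
$$

with the scales so far apart that $\bar s_j\le s_{j+1}$. All these remain fixed as $N\to\infty$.

*Selecting a scale.* Let $\gamma$ be a path realizing $\mathcal S_{aN}$. Run it at unit speed and keep it constant after its end. For a power of two $s$, let $v_s(t)$ be the average of its steps over the dyadic time interval of length $s$ containing $t$.

These averaging operations are nested orthogonal projections in $\ell^2$. Hence the differences $v_{s_j}-v_{\bar s_j}$ are orthogonal, and their squared norms sum to at most $aN$. Choose $j$ for which the squared norm is at most $aN/q$, and drop the index $j$.

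At most $2aN/\bar s\le2N/(Qw)$ dyadic intervals of length $\bar s$ cover $[0,aN)$. By Cauchy–Schwarz,

$$
\sum_t|v_s(t)-v_{\bar s}(t)|\le aN\sqrt{2/q}. \tag{18}
$$

Call one of these intervals *straight* if it contributes at most $w/200$ to the sum.

*Finding straight runs.* Round the positions of $\gamma$ at multiples of $\bar s$ to the grid $s\mathbb Z^2$, and interpolate linearly to obtain a polygonal path $\bar\gamma$. On a straight interval,
$$|\gamma-\bar\gamma|\le w/200+2s+s\le w/50.$$

Delete from $\bar\gamma$ the segments whose intervals are not straight. Each has length at most $2\bar s\le4aQw$, so by (17) and (18) their total length is at most $N/5$. Delete also the portion of each segment within distance $w$ of its endpoints. This removes a further length of at most $4N/Q\le N/5$.

One coordinate of $\gamma$ varies by at least $N-1$. For large $N$, what remains of $\bar\gamma$ therefore has a projection of measure at least $N/2$ on one axis. So it contains at least $N/(20nw)$ points at mutual maximum-norm distance at least $5nw$.

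Let $z_i$ be the sites nearest to these points, and $u_i$ the directions of their segments. We choose them by a rule depending only on $\bar\gamma$ and on the set of straight intervals.

Since $w/50+1<w/20$, the path $\gamma$ crosses each of the corresponding rectangles. For large $N$ it also leaves each box $\Lambda_{2nw}(z_i)$, and these boxes lie in $A_N$. Thus all the events $\mathcal R_w(z_i,u_i)$ occur. For given $(z_i,u_i)$, Lemma 1(c), independence and (16) bound the averaged probability of this by $\exp(-\delta N/(20nw))$.

*Counting.* There are at most $CN^2$ starting points for $\bar\gamma$. Each later vertex has at most $(5\bar s/s)^2\le(4000aQ)^2$ possible positions, and each interval is either straight or not. By (17), the number of possible data is at most $CN^2\exp(\delta N/(40nw))$. Summing over the data and over $j\le q$ proves the lemma. ∎

### Proof of the Theorem

Combine the second inequality of (15) with (6) for $\ell=aN$ and with Lemma 8. For large $N$,

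$$
m(5N)\le\frac{C_1}{a}\,m(N)+C_1e^{-c_aN},
$$

where $C_1$ does not depend on $a$. Take $a\ge50C_1$. Then $u_j=25^jm(5^j)$ satisfies $u_{j+1}\le u_j/2+o(1)$, so it is bounded. Consequently

$$
24\,r\,m(r)<1 \tag{19}
$$

for some $r\ge3$, and Lemma 2 gives exponential decay. ∎

### Proof of the Corollary

Since $m(N)\to0$, the plus and minus states almost surely have the same one-point functions. By (4) they coincide, and every Gibbs state lies between them.

In the original spins the unique state is covariant under all translations. The ergodic theorem on each sublattice then shows that its staggered magnetization vanishes.

Conditioning on the spins outside $\Lambda_r(x)$, with $r=\|x-y\|-1$, bounds the modulus of the truncated correlation by $2\theta_x^{\Lambda_r(x)}$. This gives its exponential decay.

For smoothness, note that $m(r)$ is continuous in the temperature and the added field. So (19), and with it the exponential bound, holds uniformly in a neighborhood of the given parameters. In that neighborhood the first derivatives of the pressure are given by the averaged magnetization and energy per site.

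Let $O_N$ be the disorder average of either local observable at $o$, computed under $\mu^+_{\Lambda_N}$. By (4) and Cauchy–Schwarz, $|O_{N+1}-O_N|\le Ce^{-cN}$ uniformly. By the moment assumption, the derivatives of $O_N$ of order $j$ are $O(N^{2j})$. On a fixed ball of parameters we have the interpolation inequality
$$\|u\|_{C^j}\le C_j\|u\|_{C^0}^{1/2}\|u\|_{C^{2j}}^{1/2}.$$
Hence $\sum_N(O_{N+1}-O_N)$ converges in every $C^j$, and the free energy is $C^\infty$. ∎

## 5. Conclusions and discussions

Under (A) or (B), the square-lattice model (1)–(2) has a single phase with exponentially decaying correlations at every positive temperature. When the fields have all moments, there is no transition of any finite order in temperature or field, and in particular no tricritical point. Within this class the conclusion does not depend on the shape of the field distribution, nor on the correlation $|\rho|<1$ between fields and bonds.

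Both hypotheses in (B) are needed. In zero field, bonds bounded below by $J_{\min}>0$ give order at low temperature by the Peierls argument. With a constant bond $J$, Néel order persists at low temperature for $|H_0|<4J$ [21].

The restriction $T>0$ is also needed in case (B). In any finite set $W$, the numbers of even and odd sites differ by at most $|\partial W|/4$, where $\partial W$ is the edge boundary. Flipping $W$ in a Néel configuration therefore costs at least $(2J_{\min}-|H_0|/2)\,|\partial W|$. For $0<|H_0|<4J_{\min}$ both Néel configurations remain ground states, although the Theorem applies at every $T>0$. In this regime the effective random field is generated entirely by thermal fluctuations.

Several questions remain open here. The proof gives no useful estimate of the correlation length. It does not treat fields that are nonconstant deterministic functions of the bonds, such as $|\rho|=1$. Finally, it uses monotonicity throughout, so it does not cover bonds of both signs, and in particular not the short-range version of the spin glass in [15].
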